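# Statistical Limits of Offline Domain Randomization: Rate Exponents for Polynomial Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline domain randomization (ODR) fits a Gaussian distribution over simulator parameters to $N$ real transitions and trains a policy under it. Fickinger, Bendahi and Russell proved that the fit is consistent. We determine how far consistency can be improved to a rate. We consider simulators with $d$ parameters that are polynomial of degree $k$ near the real system, are locally identifiable, and have nonsingular Fisher information. Ordinary system identification then converges at rate $N^{-1/2}$. The worst-case rate of ODR is instead $N^{-1/\Gamma}$, where $\Gamma=2^d$ exactly for $k=2$, and $\Gamma=k^{\Theta(d^2)}$ for every $k\ge3$. The same bounds hold for the worst-case sim-to-real gap. The lower bounds apply to every likelihood maximizer and need only two states and horizon three. With five parameters and degree four, the rate can be $N^{-1/4096}$.

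## 1 Introduction

Policies trained in simulation often lose performance on the real system. *Domain randomization* counters this by redrawing the simulator's parameters in each training episode. *Offline* domain randomization selects the distribution of these draws from logged real transitions.

Fickinger et al. (2025) formalize ODR as maximum likelihood over Gaussians $\mathcal N(\mu,\Sigma)$ and prove that the fit converges to the point mass at the real parameter. They give no rate. One might expect the rate $N^{-1/2}$ once the simulator is smooth and the data are informative about every parameter.

This expectation fails. A shift of the mean can cancel the effect of a nonzero covariance on one-step transitions, and the entries of the covariance can cancel one another, to very high order. The likelihood barely sees such a covariance. The trained policy does see it, because its parameter stays fixed for a whole episode.

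**Our Contributions:**

- **Upper bounds (Section 4).** For locally identifiable polynomial simulators, we prove a rate whose exponent depends only on $d$ and $k$.
- **Matching lower bounds (Section 5).** We construct simulators that attain this exponent for $k=2$, and attain its logarithm up to an absolute constant factor for $k\ge3$. The worst-case rate $N^{-1/\Gamma}$ satisfies:

| Degree | Lower bound on $\Gamma$ | Upper bound on $\Gamma$ |
|---|---|---|
| $k=2$ | $2^d$ | $2^d$ |
| $k=3$ | $\max\{2^d,\ 2^{\lfloor (d+1)/8\rfloor^2+1}\}$ | $5^{d(d+3)/2}+1$ |
| $k\ge4$ | $2\lfloor k/2\rfloor^{d(d-1)/2+1}$ | $(2k-1)^{d(d+3)/2}+1$ |

- **Scope and a remedy (Section 6).** Without local identifiability there is no polynomial rate. If the real system may itself be random, no estimator avoids our lower bounds. If it is not random, a trace penalty restores the rate $N^{-1/2}$.

## 2 Related Works

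**Domain randomization.** Chen et al. (2022) bound the sim-to-real gap of uniform randomization. Fujinami et al. (2025) obtain efficient rates in linear quadratic control, using a distribution designed around a point estimate. Fitting the distribution by likelihood was proposed in DROPO (Tiboni et al., 2023) and analyzed by Fickinger et al. (2025).

**Singular estimation.** The ODR likelihood is that of a mixed-effects model at zero variance. The closest rate result we know is due to Guédon et al. (2023). They obtain $N^{-1/4}$ for the vanishing Cholesky entries, hence $N^{-1/2}$ for the variances, when a modified information matrix is nonsingular. Slower rates are known for overfitted finite mixtures (Heinrich and Kahn, 2018), and Ho and Nguyen (2016) relate such rates to polynomial systems. There the rate worsens with the number of extra components. Here a single Gaussian is fitted, and we quantify the dependence on dimension and degree.

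**Error bounds.** Our general upper bound uses the effective Łojasiewicz inequality of Gwoździewicz (1999). Our quadratic error bound and its extremal chain adapt the facial reduction analysis of Sturm (2000). Chains of repeated powers are classical (Kollár, 1999, Example 1). In $d$ variables they have $d$ links, whereas we realize $\Theta(d^2)$ links by Gaussian moments and force the likelihood to follow them. The cubic construction borrows two further ideas. One is to evaluate circuits by semidefinite programs (Tarasov and Vyalyi, 2008). The other is Strassen's (1987) placement of quadratically many products inside one matrix product.

## 3 Problem Setup and ODR Formulation

**Simulators.** The state and action spaces are finite, and the horizon $H$ and initial state are fixed. Each $\xi\in\mathbb R^d$, with $d\ge2$, gives a kernel $p_\xi(s'\mid s,a)$, which we view as a vector $p_\xi$. We translate so that the real parameter is $\xi^\star=0$. For a reward $R(s,a)\in[0,1]$ and a history-dependent policy $\pi$, let $V^\pi_\xi$ be the expected return, and put
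$$\mathrm{Gap}_R(\pi)=\max_{\pi'}V_0^{\pi'}-V_0^\pi .$$

**Offline domain randomization.** The data are $N$ i.i.d. triples with $(s,a)\sim\nu$ and $s'\sim p_0(\cdot\mid s,a)$. The candidates $\phi=(\mu,\Sigma)$ range over
$$\Phi=\tilde\Xi\times\{0\preceq\Sigma\preceq\sigma_{\max}I\},$$
where $\tilde\Xi$ is compact and contains $0$. Write $\mathbb E_\phi$ for expectation over $\xi\sim\mathcal N(\mu,\Sigma)$, and set
$$q_\phi=\mathbb E_\phi\, p_\xi,\qquad L_N(\phi)=\frac1N\sum_{i=1}^N\log q_\phi(s_i'\mid s_i,a_i).$$
ODR makes measurable choices
$$\hat\phi_N\in\arg\max_\Phi L_N,\qquad \hat\pi_N\in\arg\max_\pi\mathbb E_{\hat\phi_N}V_\xi^\pi .$$

**Performance.** The estimation error is $\|\hat\phi_N\|$, where $\|\phi\|=|\mu|+\operatorname{tr}\Sigma$. The fit does not use the reward, so we assess it over all tasks:
$$\mathcal G_N=\sup_R\ \mathbb E\,\mathrm{Gap}_R(\hat\pi_N).$$
Here $\hat\pi_N$ is trained with the reward $R$.

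Throughout, $|\cdot|$ is the Euclidean or Frobenius norm. Constants $c,C>0$ may depend on the model, but never on $N$.

## 4 Rates of Convergence for the ODR Estimator

### 4.1 Technical Assumptions

**Assumption 1 (Regularity and Coverage).** The law $\nu$ has full support. The entries of $p_\xi$ are bounded below by a positive constant and are $C^2$, with bounded first and second derivatives.

**Assumption 2 (Identifiability).** If $\phi\in\Phi$ and $q_\phi=p_0$, then $\phi=0$.

These two imply all five assumptions of Fickinger et al., with the Lipschitz condition following from their Lemma 7.

**Assumption 3 (Nonsingular Fisher Information).** The Jacobian of $\xi\mapsto p_\xi$ at $0$ is injective.

For a polynomial map $F$, write $\bar F(\phi)=\mathbb E_\phi F(\xi)$.

**Assumption 4 (Degree and Local Identifiability).** Near $0$, we have $p_\xi-p_0=F(\xi)$ for a polynomial map $F$ of degree at most $k$. Moreover, $\phi=0$ is an isolated zero of $\bar F$ among all $(\mu,\Sigma)$ with $\Sigma\succeq0$.

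The second clause says that the Gaussian is identified by the simulator's behavior near the real system, and not only through its far tails.

### 4.2 Notation for the Likelihood

Let $\hat\nu$ and $\hat p$ be the empirical state–action law and kernel. Let $\Omega_N$ be the event that $\hat\nu\ge\nu/2$ entrywise. Maximizing $L_N$ is the same as minimizing
$$K_N(\phi)=\sum_{s,a}\hat\nu(s,a)\,\mathrm{KL}\big(\hat p(\cdot\mid s,a)\,\|\,q_\phi(\cdot\mid s,a)\big).$$
We write $\epsilon=N^{-1/2}$.

### 4.3 Main Theorem

**Theorem 1 (Upper Bounds).** *Under Assumptions 1–4,*
$$\mathbb E\|\hat\phi_N\|+\mathcal G_N=O\big(N^{-1/(2\Lambda)}\big),$$
*where $2\Lambda=2^d$ if $k=2$, and $2\Lambda=(2k-1)^{d(d+3)/2}+1$ in general.*

We use three lemmas, whose proofs are deferred to Appendix A.

**Lemma 1 (Likelihood as a Distance).** *Under Assumption 1, on $\Omega_N$ we have*
$$c|\hat p-q_\phi|^2\le K_N(\phi)\le C|\hat p-q_\phi|^2\quad\text{for all }\phi .$$
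*Also $\mathbb E[|\hat p-p_0|^2\mathbf 1_{\Omega_N}]=O(1/N)$ and $P(\Omega_N^c)\le Ce^{-cN}$.*

**Lemma 2 (Gaussian Tails).** *If a bounded measurable map $u$ agrees near $0$ with a polynomial map $F$, then $|\mathbb E_\phi u-\bar F(\phi)|\le Ce^{-c/\|\phi\|}$ for small $\phi\neq0$.*

**Lemma 3 (Error Bound).** *Under Assumptions 3 and 4, with $\Lambda$ as in Theorem 1,*
$$\|\phi\|^\Lambda\le C|\bar F(\phi)|\quad\text{for small }\phi.\tag{1}$$

*Proof of Theorem 1.* The argument works for any $\Lambda\ge1$ satisfying (1). Lemma 2 turns (1) into
$$\|\phi\|^\Lambda\le C|q_\phi-p_0|\tag{2}$$
near $0$. Continuity, compactness and Assumption 2 extend (2) to all of $\Phi$.

On $\Omega_N$, the inequality $K_N(\hat\phi_N)\le K_N(0)$ and Lemma 1 give $|q_{\hat\phi_N}-p_0|\le C|\hat p-p_0|$. Hence $\mathbb E\|\hat\phi_N\|^\Lambda=O(\epsilon)$, and Jensen's inequality bounds $\mathbb E\|\hat\phi_N\|$.

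The value $V^\pi_\xi$ is a polynomial in $p_\xi$ of degree at most $H$, with coefficients bounded uniformly in $\pi$ and $R$. Taylor's theorem gives
$$|\mathbb E_\phi V_\xi^\pi-V_0^\pi|\le C(|\mu|+\mathbb E_\phi|\xi|^2)\le C\|\phi\|.$$
Applying this to $\hat\pi_N$ and to a policy optimal for the real system, we obtain
$$\mathrm{Gap}_R(\hat\pi_N)\le C\|\hat\phi_N\|.\tag{3}$$
This bounds $\mathcal G_N$. ∎

## 5 Matching Lower Bounds

### 5.1 Two-State Simulators

Call a polynomial map $f:\mathbb R^d\to\mathbb R^J$ *admissible* if $f(0)=0$, $f_1=\xi_1$, and $f$ is injective with everywhere injective Jacobian.

Fix a smooth, even, compactly supported $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-5,5]^d$. Fix a smooth $b:\mathbb R^d\to[0,1]$ that vanishes exactly on $[-1,1]^d$ and equals $1$ outside $(-2,2)^d$. Choose $\kappa>0$ with $\kappa|\chi f_j|\le1/4$ for all $j$.

The model $\mathcal M(f)$ has states $\{0,1\}$, actions $\{1,\dots,J,\circ,*\}$ and horizon $3$. From either state, the probability of moving to state $1$ is
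$$\tfrac12+\kappa\chi f_j\ \text{ under action }j,\qquad \tfrac12\ \text{ under }\circ,\qquad \tfrac12+\tfrac14b\ \text{ under }*.$$
We take $\tilde\Xi=[-1,1]^d$, $\sigma_{\max}=1$ and $\nu$ uniform. This $\nu$ is the stationary law of uniformly random actions in the real system.

Assumptions 1 and 3 hold. So does Assumption 2: the equation $\mathbb E_\phi b=0$ forces $\Sigma=0$, and then $f(\mu)=0$ forces $\mu=0$. Assumption 4 holds if $\deg f\le k$ and $0$ is an isolated zero of $\bar f$.

In these models the likelihood depends only on counts pooled over the current state. We therefore index $\hat p$, $q_\phi$ and $p_0$ by actions, recording the probability of state $1$. Lemma 1 holds for the pooled $K_N$ with the same proof. The vector $(\hat p-p_0)/\epsilon$ has a nondegenerate Gaussian limit. It thus lies in any fixed nonempty open set with probability bounded below for large $N$.

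### 5.2 Main Result

**Theorem 2 (Lower Bounds).** *Consider any of the following cases:*

- *(a) $k=2$ and $\Lambda=2^{d-1}$;*
- *(b) $k=3$, $d\ge7$ and $\Lambda=2^{\lfloor(d+1)/8\rfloor^2}$;*
- *(c) $k\ge4$ and $\Lambda=\lfloor k/2\rfloor^{d(d-1)/2+1}$.*

*There are a fixed model $\mathcal M(f)$ with $O(d^2)$ actions satisfying Assumptions 1–4, constants $c,c'>0$, and rewards $R_N$ with the following property. For all large $N$, with probability at least $c'$, every likelihood maximizer and every policy optimal for it satisfy*
$$\hat\Sigma_{11}\ge cN^{-1/(2\Lambda)},\qquad \mathrm{Gap}_{R_N}(\hat\pi_N)\ge cN^{-1/(2\Lambda)}.$$
*In case (c), $c'$ can be any number below $1/2$. In all cases, $\mathbb E\|\hat\phi_N\|\asymp\mathcal G_N\asymp N^{-1/(2\Lambda)}$.*

Define $\Gamma(d,k)$ as the infimum of all $\gamma>0$ such that $\mathbb E\|\hat\phi_N\|=O(N^{-1/\gamma})$ whenever Assumptions 1–4 hold. Theorems 1 and 2 give the table in Section 1, and they give the same table for $\mathcal G_N$. In particular,
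$$\Gamma(d,2)=2^d,\qquad \log\Gamma(d,k)=\Theta(d^2\log k)\quad(k\ge3).$$
As $\min(d,k)\to\infty$, the ratio $\log\Gamma/(d^2\log k)$ tends to $1/2$.

The theorem also limits the $\alpha$-informativeness of Fickinger et al. A Gaussian gives a ball of radius $\varrho$ mass at most $\varrho/\sqrt{\Sigma_{11}}$. So, as $\varrho\to0$, their index $N_0$ is at least of order $(\alpha/\varrho)^{4\Lambda}$ with probability bounded below.

For $k\ge3$, the proof uses equations that pin down a curve of Gaussians, together with one more equation that barely changes along the curve. Write $\tau(\phi)=\mathbb E_\phi\xi_1^2$.

**Definition 1 (Slow System).** An admissible map $f=(g,h)$, with $h$ scalar, is *slow of order* $\Lambda\ge2$ if there is a continuous function $\psi(t)\asymp t^\Lambda$, defined for small $t\ge0$, such that:

- **(S1)** For small $t>0$ there is a Gaussian $\phi_t$ with $\|\phi_t\|=O(t)$, $\tau(\phi_t)=t$ and $\bar g(\phi_t)=0$.
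- **(S2)** For small $\phi$, we have $\|\phi\|\le C(\tau+|\bar g|)$ and $|\bar h-\psi(\tau)|\le C|\bar g|$.

Condition (S2) implies $\|\phi\|^\Lambda\le C|\bar f(\phi)|$ near $0$. So $\mathcal M(f)$ satisfies Assumption 4 and inequality (2) with this $\Lambda$.

The next three lemmas are proved in Appendix B.

**Lemma 4 (Existence of Slow Systems).** *In cases (b) and (c), there is a slow system of order $\Lambda$ and degree at most $k$, with $O(d^2)$ components.*

**Lemma 5 (Slow Maximizers).** *Let $f$ be slow of order $\Lambda$, and fix $A\ge0$. There are events $E_N\subseteq\Omega_N$, with probability bounded below for large $N$, on which $|\hat p-p_0|=O(\epsilon)$ and*
$$L_N(\phi)\ge\max_\Phi L_N-A/N\quad\Longrightarrow\quad\tau(\phi)\ge c\,\epsilon^{1/\Lambda}.$$
*For the system of case (c) with $A=0$, the probability can be made to exceed any number below $1/2$.*

**Lemma 6 (The Quadratic Case).** *The admissible map*
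$$f=(\xi_1,\ \xi_2-\xi_1^2,\ \dots,\ \xi_d-\xi_{d-1}^2,\ \xi_d^2)$$
*gives a model satisfying Assumption 4. The first conclusion of Lemma 5 holds for it with $A=0$ and $\Lambda=2^{d-1}$.*

The last lemma converts spurious variance into lost reward. For $0<\Delta\le1/8$, let $R^\Delta(s,a)=s/4+\rho(a)$, where $\rho(\circ)=1/2$, $\rho(1)=1/2-\Delta$, and $\rho=0$ otherwise.

**Lemma 7 (Needless Exploration).** *Let $u=\kappa\chi\xi_1$. If $|\mathbb E_\phi u|\le\Delta$ and $\mathbb E_\phi u^2\ge9\Delta$, then every policy optimal for $\phi$ and $R^\Delta$ has gap at least $\Delta$.*

*Proof.* Measure returns relative to always playing $\circ$. At steps 1 and 2, action $1$ contributes $u/4-\Delta$, and actions other than $1$ and $\circ$ contribute at most $1/16-1/2$. No action contributes a positive amount at step 3.

A policy that starts with $\circ$ learns nothing about $\xi$ before step 2. Since $\mathbb E_\phi u/4<\Delta$, its relative return under $\phi$ is at most $0$.

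Now consider the policy that plays $1$, repeats it once if the next state is $1$, and otherwise plays $\circ$. Its relative return is
$$\mathbb E_\phi\big[(\tfrac32+u)(\tfrac u4-\Delta)\big]=\tfrac14\mathbb E_\phi u^2+(\tfrac38-\Delta)\mathbb E_\phi u-\tfrac32\Delta>0.$$
Hence an optimal policy never starts with $\circ$. In the real system all actions have the same transitions, so its first action loses at least $\Delta$. ∎

*Proof of Theorem 2.* Take $f$ from Lemma 4 or 6, and work on $E_N$. As in the proof of Theorem 1, every maximizer satisfies
$$|q_{\hat\phi_N}-p_0|=O(\epsilon),\qquad\|\hat\phi_N\|=O(\epsilon^{1/\Lambda}),\qquad|\bar f(\hat\phi_N)|=O(\epsilon).\tag{4}$$
These bounds use only Lemmas 1 and 2, inequality (2), the event $\Omega_N$, and $|\hat p-p_0|=O(\epsilon)$.

In particular $\hat\mu_1=O(\epsilon)$, so $\hat\Sigma_{11}=\tau(\hat\phi_N)-\hat\mu_1^2\ge c\epsilon^{1/\Lambda}$. By Lemma 2,
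$$\mathbb E_{\hat\phi_N}u=O(\epsilon),\qquad \mathbb E_{\hat\phi_N}u^2=\kappa^2\tau(\hat\phi_N)+o(\epsilon).$$
Since $\Lambda\ge2$, Lemma 7 applies with $\Delta$ a small fixed multiple of $\epsilon^{1/\Lambda}$. We take $R_N=R^\Delta$. The matching upper bounds follow from the proof of Theorem 1, because (1) holds with this $\Lambda$. ∎

## 6 Assumptions: Necessity and Remedies

### 6.1 Local Identifiability

Assumption 4 cannot be dropped from Theorem 1. In particular, the assumptions of Fickinger et al. alone imply no polynomial rate. We use the tail bound
$$\beta(\phi):=\tfrac14\mathbb E_\phi b\le2d\,e^{-1/(8\operatorname{tr}\Sigma)}\qquad\text{when }|\mu|\le\tfrac12.\tag{5}$$

**Proposition 1.** *In $\mathcal M(f)$ with $f(\xi)=\xi$, with probability bounded below for large $N$, every maximizer has $\operatorname{tr}\hat\Sigma\ge c/\log N$.*

*Proof.* Fix $M>0$. By continuity, for large $N$ there is $\phi=(0,vI)$ with $\beta(\phi)=M\epsilon$. Since $\chi$ is even, all other coordinates of $q_\phi$ equal $1/2$. So the event $\Omega_N\cap\{|\hat p-q_\phi|<\epsilon\}$ has probability bounded below.

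On this event, Lemma 1 gives $|q_{\hat\phi_N}-q_\phi|\le C\epsilon$, with $C$ independent of $M$. Taking $M=C+1$ gives $\beta(\hat\phi_N)\ge\epsilon$. Compactness and Assumption 2 give $|\hat\mu|\le1/2$ for large $N$. Now apply (5). ∎

### 6.2 The Choice of Estimator

The ODR likelihood describes a system that redraws $\xi$ at each transition. If such systems are allowed, the slow rates are unavoidable.

**Proposition 2.** *In each model of Theorem 2, let the data be generated by $q_\phi$ for an unknown $\phi\in\Phi$. For large $N$, every estimator of $\Sigma_{11}$ has worst-case expected absolute error at least $cN^{-1/(2\Lambda)}$.*

*Proof.* By Theorem 2 and (4), some $\phi$ has $\Sigma_{11}\ge c\epsilon^{1/\Lambda}$ and $|q_\phi-p_0|=O(\epsilon)$. The laws of $N$ transitions under $q_\phi$ and $p_0$ then have bounded Kullback–Leibler divergence. Le Cam's two-point method gives the claim. ∎

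### 6.3 A Trace Penalty

When the real system is a single simulator, shrinking the covariance, a standard device for variance components, removes the problem.

**Proposition 3.** *Under Assumptions 1–3, let $\tilde\phi_N$ maximize $L_N(\phi)-N^{-1/2}\operatorname{tr}\Sigma$ over $\Phi$. Its expected error and worst-case expected gap are $O(N^{-1/2})$. The same holds for system identification, which maximizes $L_N$ subject to $\Sigma=0$.*

*Proof.* In both cases, on $\Omega_N$,
$$K_N(\tilde\phi_N)+\epsilon\operatorname{tr}\tilde\Sigma\le K_N(0)\le C|\hat p-p_0|^2.$$
By Lemma 1, both $\operatorname{tr}\tilde\Sigma$ and $|q_{\tilde\phi_N}-p_0|$ have expectation $O(\epsilon)$. Assumptions 2 and 3, compactness and Taylor's theorem give
$$|\mu|\le C|p_\mu-p_0|\le C(|q_\phi-p_0|+\operatorname{tr}\Sigma)\quad\text{on }\Phi.$$
This bounds the error, and the argument for (3) bounds the gap. ∎

## 7 Conclusion

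For locally identifiable polynomial simulators, the consistency of ODR can be improved to a polynomial rate. Its worst-case exponent is $2^{-d}$ in degree two and $k^{-\Theta(d^2)}$ from degree three onward, even though the physical parameters can be estimated at rate $N^{-1/2}$.

These results are asymptotic in $N$, with model-dependent constants. The examples are built around one real parameter, and the hardest reward varies with $N$. The exact value of $\Gamma(d,k)$ for $k\ge3$ remains open, as does the worst exponent at a generic real parameter.

## A Omitted Proofs in Section 4

*Proof of Lemma 1.* The lower bound is Pinsker's inequality. The upper bound follows from $\mathrm{KL}\le\chi^2$ and the positive lower bound on $q_\phi$. Given the state–action counts, the rows of $\hat p$ are multinomial frequencies, which gives the moment bound. Hoeffding's inequality bounds $P(\Omega_N^c)$. ∎

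*Proof of Lemma 2.* The difference $u-F$ vanishes on a ball around $0$ and grows polynomially. For small $\phi$, the Gaussian leaves this ball with probability at most $Ce^{-c/\|\phi\|}$. Apply Cauchy–Schwarz. ∎

*Proof of Lemma 3.*

**General degree.** We use the following theorem of Gwoździewicz (1999), also stated as Theorem 2 in Kollár (1999). If a real polynomial $Q$ of degree $D$ in $n$ variables has a strict local minimum $Q(0)=0$, then $Q(x)\ge c|x|^{(D-1)^n+1}$ near $0$.

Apply it to $Q(\mu,S)=|\mathbb EF(\mu+Sz)|^2$, where $S$ is symmetric and $z$ is standard Gaussian. This polynomial has $d(d+3)/2$ variables and degree at most $2k$. Its minimum is strict by Assumption 4. With $S=\Sigma^{1/2}$, we have $\|\phi\|\le2|(\mu,S)|$ near $0$, and (1) follows.

**Degree two.** We claim that for each subspace $W\ne\{0\}$, some linear combination $v$ of the components of $F$ restricts on $W$ to a nonzero positive semidefinite quadratic form.

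For Gaussians supported on $W$, the map $\bar F$ is a linear function $\ell$ of $(\mu,X)$, where $X=\mathbb E_\phi\xi\xi^\top$. These pairs fill the convex set
$$\mathcal K=\{X\succeq\mu\mu^\top\}\subset W\times\mathrm{Sym}(W),$$
whose interior is nonempty and excludes $0$. By convexity and Assumption 4, $\ker\ell\cap\mathcal K=\{0\}$. Separation gives a nonzero linear functional that vanishes on $\ker\ell$ and is nonnegative on $\mathcal K$. It has the form $\langle\lambda,\ell(\cdot)\rangle$.

Put $v=\langle\lambda,F\rangle$. The points $(w,ww^\top)$, for $w\in W$, lie in $\mathcal K$ and span the ambient space. So $v$ is nonnegative and not identically zero on $W$. Since $v(0)=0$, its linear part vanishes on $W$. This proves the claim.

Let $W'\subsetneq W$ be the kernel of this form. Put $\delta=|\bar F(\phi)|\le1$ and $e(W)=\mathbb E_\phi\operatorname{dist}(\xi,W)^2$. If $w$ is the projection of $\xi$ onto $W$, then
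$$\operatorname{dist}(\xi,W')^2\le|\xi-w|^2+Cv(w),\qquad |v(w)-v(\xi)|\le C|\xi-w|(1+|\xi|).$$
Taking expectations gives $e(W')\le C(\delta+\sqrt{e(W)})$ for small $\phi$.

Start from $e(\mathbb R^d)=0$. After $j$ steps, $e\le C\delta^{2^{1-j}}$, and we reach $\{0\}$ within $d$ steps. Thus $\mathbb E_\phi|\xi|^2\le C\delta^{2^{1-d}}$. Finally, Assumption 3 gives
$$|\mu|\le C|DF(0)\mu|\le C(\delta+\mathbb E_\phi|\xi|^2).$$
This proves (1) with $\Lambda=2^{d-1}$. ∎

## B Omitted Proofs in Section 5

### B.1 Slow Systems of Degree at Least Four

*Proof of Lemma 4, case (c).* Let $m=\lfloor k/2\rfloor\ge2$. For an index pair $e=(i,j)$, put
$$\zeta_e=\tfrac12(\xi_i+\xi_j)+\tfrac{\mathrm i}2(\xi_i-\xi_j),\qquad w_e=\frac{\operatorname{Re}\zeta_e^{2m}}{(2m-1)!!}.$$
Wick's formula gives
$$\bar w_e=\operatorname{Re}\big(\Sigma_{ij}+\tfrac{\mathrm i}2(\Sigma_{ii}-\Sigma_{jj})\big)^m+O(|\mu|).\tag{6}$$

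Let $e_0=(1,1)$, and list the pairs $i<j$ as $e_1,\dots,e_n$, where $n=d(d-1)/2$. The components of $g$ are
$$\xi_i\ \ (1\le i\le d),\qquad \xi_i^2-\xi_1^2\ \ (2\le i\le d),\qquad \xi_i\xi_j-w_{e_{l-1}}\ \ \big((i,j)=e_l,\ 1\le l\le n\big).$$
Set $h=w_{e_n}$. The map $(g,h)$ is admissible and has degree $2m\le k$.

For (S1), take $\mu=0$, $\Sigma_{ii}=t$ and $\Sigma_{e_l}=t^{m^l}$. Then $\Sigma=tI+O(t^2)\succeq0$, and $\bar g=0$ by (6).

For (S2), put $\delta=|\bar g|$. Then $|\mu|\le\delta$ and $\Sigma_{ii}=\tau+O(\delta)$. By (6), $\Sigma_{e_l}=\Sigma_{e_{l-1}}^m+O(\delta)$. Induction gives $\Sigma_{e_l}=\tau^{m^l}+O(\delta)$, and so $\bar h=\tau^{m^{n+1}}+O(\delta)$. Thus (S2) holds with $\psi(t)=t^{m^{n+1}}$. ∎

### B.2 Slow Systems of Degree Three

For a fixed mean, Gaussian moments of order at most three are affine in $\Sigma$. The repeated squaring must therefore come from the constraint $\Sigma\succeq0$.

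*Proof of Lemma 4, case (b).* Let $r=\lfloor(d+1)/8\rfloor$, $n=r^2$ and $0\le\theta\le1/4$. All constants below are uniform in $\theta$.

**Step 1: one matrix product performs $n$ squarings.** Number the cells $(i,j)\in\{1,\dots,r\}^2$ lexicographically as $l=1,\dots,n$. For $y\in\mathbb R^n$, let $B(y)$ have rows indexed by $1-r,\dots,r-1$ and $2r$ columns. Place $y_{ij}$ in row $i-j$, in both columns $i$ and $r+j$. All other entries are zero.

For a symmetric $2r\times2r$ matrix $Q$, write $Q_{[l]}=Q_{i,r+j}$, where $(i,j)$ is cell $l$. With out-of-range entries read as zero,
$$\big(B(y)^\top B(y)\big)_{[l]}=y_{ij}^2+\sum_{s\ne0}y_{i,j-s}\,y_{i+s,j}.\tag{7}$$
Each product in the sum has one factor later than $l$ and one earlier. The earlier factors are distinct.

Put $G=B(1,0,\dots,0)$ and $\mathcal LQ=B(0,Q_{[1]},\dots,Q_{[n-1]})$. Then $|G|=\sqrt2$, $|\mathcal LQ|\le|Q|$ and $\mathcal LI=0$. The map
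$$B\mapsto\theta\big(G+\mathcal L(B^\top B)\big)$$
is a $\frac14$-contraction of the ball $|B|\le\frac12$ into itself. Its fixed point $B_\theta$ is continuous in $\theta$.

Consider the matrices $B(y)$ with
$$\theta^{2^l-1}\le y_l\le u_l:=\tfrac12(2\theta)^{2^l-1}\quad\text{for all }l.$$
Since $\sum_lu_l<1/3$, they lie in the ball. The map preserves this closed set. Indeed, the new first coordinate is $\theta$. By (7), the new coordinate $l+1$ is at least $\theta y_l^2$ and at most
$$\theta u_l^2+\theta u_{l+1}/3=(\tfrac14+\tfrac\theta3)u_{l+1}\le u_{l+1}.$$
Hence $B_\theta=B(y(\theta))$ with
$$y_n(\theta)\asymp\theta^{2^n-1}.\tag{8}$$

**Step 2: a linear system in two semidefinite matrices.** Consider symmetric matrices with diagonal blocks of sizes $2r-1$ and $2r$,
$$P=\begin{pmatrix}P_1&B\\B^\top&Q\end{pmatrix},\qquad Z=\begin{pmatrix}U&-Y\\-Y^\top&T\end{pmatrix}.$$
With $\mathcal L^*$ the adjoint of $\mathcal L$, impose
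$$\begin{aligned}P_1&=\tau I,& B&=\theta(\tau G+\mathcal LQ),\\ T&=\tau I+2\theta\mathcal L^*Y,&\quad \operatorname{tr}Q+\operatorname{tr}U&=2\theta\langle G,Y\rangle.\end{aligned}\tag{9}$$

Suppose that $P$ satisfies the first line with $\tau=\tau_1$, and that $Z$ satisfies the equation for $T$ with $\tau=\tau_2$. Substitution gives
$$\langle P,Z\rangle=\tau_1\big(\operatorname{tr}U-2\theta\langle G,Y\rangle\big)+\tau_2\operatorname{tr}Q.\tag{10}$$

The map $E\mapsto2\theta\mathcal L^*(B_\theta+B_\theta E)$ is a $\frac14$-contraction on symmetric matrices, and its fixed point has $|E|\le1/3$. So $T_\theta=I+E\succeq\frac23I$. Define
$$D_\theta=\begin{pmatrix}B_\theta\\-I\end{pmatrix},\qquad P_\theta=\begin{pmatrix}I&B_\theta\\B_\theta^\top&B_\theta^\top B_\theta\end{pmatrix},\qquad Z_\theta=D_\theta T_\theta D_\theta^\top .$$
The matrices $P_\theta$ and $Z_\theta$ are bounded and positive semidefinite, and they satisfy the first three equations of (9) with $\tau=1$. Since $P_\theta D_\theta=0$, identity (10) gives the fourth.

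**Step 3: stability.** Let $P,Z\succeq0$ and $\tau\ge0$ satisfy (9) up to errors $O(\delta)$. We show that
$$P=\tau P_\theta+O(\delta),\qquad \operatorname{tr}Z=O(\tau+\delta).\tag{11}$$

Apply (10) to the pairs $(P,Z_\theta)$ and $(P_\theta,Z)$. The errors are paired only with bounded matrices. Adding the results and using the fourth equation for both solutions gives
$$\langle P,Z_\theta\rangle+\langle P_\theta,Z\rangle=O(\delta).$$
Both terms are nonnegative, so $\langle D_\theta^\top PD_\theta,T_\theta\rangle=O(\delta)$. Since $D_\theta^\top PD_\theta\succeq0$ and $T_\theta\succeq\frac23I$, we get $D_\theta^\top PD_\theta=O(\delta)$.

Put $B'=B-\tau B_\theta$ and $Q'=Q-\tau B_\theta^\top B_\theta$. Expanding the last bound gives
$$Q'=B_\theta^\top B'+B'^\top B_\theta+O(\delta),$$
so $|Q'|\le|B'|+O(\delta)$. The equation for $B$ gives $|B'|\le\frac14|Q'|+O(\delta)$. Hence $B'$ and $Q'$ are $O(\delta)$, which is the first part of (11).

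For the second part, $\mathcal LI=0$ gives $\operatorname{tr}T=2r\tau+O(\delta)$. The quantity $\langle G,Y\rangle$ is, up to sign, a sum of two off-diagonal entries of $Z$, so $|\langle G,Y\rangle|\le\operatorname{tr}Z$. The fourth equation then gives $\operatorname{tr}U\le\frac12\operatorname{tr}Z+O(\delta)$. Adding the two traces proves the second part.

**Step 4: Gaussian moments.** Split $\xi$ into $x,x'\in\mathbb R^{4r-1}$, a scalar $\omega$, and $d-8r+1$ spare coordinates, with $\xi_1=x_1$. The components of $g$ are:

- all coordinates except $\omega$, and the squares of the spare coordinates;
- $\omega-\xi_1^2$ and $\omega^2-\xi_1^2$;
- the entrywise differences between the two sides of each equation in (9), after substituting $P=xx^\top$, $Z=x'x'^\top$, $\tau=\xi_1^2$ and $\theta=\omega$.

Let $h$ be the entry of the $B$-block of $xx^\top$ at one of the two positions of $y_n$. The map $(g,h)$ is admissible and cubic. Put $\psi(t)=t\,y_n(t)$. By (8), $\psi(t)\asymp t^{2^n}$.

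For (S1), take independent $x\sim\mathcal N(0,tP_t)$, $x'\sim\mathcal N(0,tZ_t)$ and $\omega\sim\mathcal N(t,t-t^2)$, and set the spare coordinates to zero. Then $\tau=t$. Also $\bar g=0$, because (9) is homogeneous in $(P,Z,\tau)$.

For (S2), let $\delta=|\bar g(\phi)|$. For coordinates $\xi_i,\xi_j$ other than $\omega$, the vanishing of third central moments gives
$$\begin{aligned}\mathbb E[\omega\xi_i\xi_j]&=\mathbb E\omega\,\mathbb E[\xi_i\xi_j]+\mu_i\operatorname{Cov}(\omega,\xi_j)+\mu_j\operatorname{Cov}(\omega,\xi_i)\\&=\tau\,\mathbb E[\xi_i\xi_j]+O(\delta).\end{aligned}$$
So $P=\mathbb E_\phi xx^\top$ and $Z=\mathbb E_\phi x'x'^\top$ satisfy (9), with $\theta=\tau=\tau(\phi)$, up to $O(\delta)$. By (11), $\bar h=\psi(\tau)+O(\delta)$. By (11) and the first two groups of components, all first and second moments are $O(\tau+\delta)$. This proves (S2). ∎

### B.3 From Slow Systems to Slow Maximizers

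*Proof of Lemma 5.* Let $\mathbf e$ be the unit vector of the action corresponding to $h$. For a constant $M$ to be chosen, set
$$E_N=\Omega_N\cap\{|\hat p-p_0-\kappa M\epsilon\,\mathbf e|<\epsilon\}.$$
Its probability is bounded below. Choose $t$ with $\psi(t)=M\epsilon$. By (S1), (S2) and Lemma 2,
$$q_{\phi_t}=p_0+\kappa M\epsilon\,\mathbf e+o(\epsilon).$$

Work on $E_N$, and let $\phi$ satisfy $L_N(\phi)\ge\max L_N-A/N$. Comparison with $\phi_t$ through Lemma 1 gives, for large $N$,
$$|q_\phi-p_0-\kappa M\epsilon\,\mathbf e|\le C_1\epsilon .$$
By (2), $\|\phi\|=O(\epsilon^{1/\Lambda})$, so the error in Lemma 2 is $o(\epsilon)$. Therefore $|\bar g(\phi)|\le C_2\epsilon$ and $\bar h(\phi)\ge(M-C_2)\epsilon$. Condition (S2) yields $\psi(\tau(\phi))\ge(M-C_3)\epsilon$. The constants $C_1,C_2,C_3$ do not depend on $M$, so $M=C_3+1$ proves the first claim.

Now consider the system of Section B.1. View $\phi\mapsto(\bar g,\tau)$ as a polynomial map on all $(\mu,\Sigma)$ with $\Sigma$ symmetric. Its linear part is
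$$\big(\mu,\ (\Sigma_{ii}-\Sigma_{11})_{i\ge2},\ (\Sigma_{ij})_{i<j},\ \Sigma_{11}\big),$$
which is invertible. So it has a smooth local inverse $\phi(z,t)=\phi_t+O(|z|)$. Since $\bar h$ has no linear part,
$$\bar h(\phi(z,t))=t^\Lambda+O\big((t+|z|)|z|\big).\tag{12}$$

Let $(z_g,z_h)$ collect the numbers $(\hat p_j-\frac12)/\kappa$ for $j\le J$. For fixed $\eta>0$, use the event
$$E_N=\Omega_N\cap\{|\hat p-p_0|<\epsilon/\eta,\ z_h>\eta\epsilon\}.$$
Its limiting probability tends to $1/2$ as $\eta\to0$.

On this event, (12) and the intermediate value theorem give $t$, with $t^\Lambda\in[z_h/2,2z_h]$, such that $\phi^0=\phi(z_g,t)$ has $\bar f(\phi^0)=(z_g,z_h)$. Its covariance is $tI+o(t)$, so $\phi^0\in\Phi$.

Both $\phi^0$ and, by (4), every maximizer have norm $O(\epsilon^{1/\Lambda})$. By Lemma 2, their terms in $K_N$ for the action $*$ differ by $o(\epsilon^2)$. Their terms for $\circ$ are equal, and the remaining terms of $K_N(\phi^0)$ are $o(\epsilon^2)$. Thus $K_N(\hat\phi_N)\le K_N(\phi^0)$ forces $\bar f(\hat\phi_N)=(z_g,z_h)+o(\epsilon)$. By (12),
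$$\tau(\hat\phi_N)^\Lambda=z_h+o(\epsilon)\ge\eta\epsilon/2.\qquad∎$$

### B.4 The Quadratic Case

Here many Gaussians fit the polynomial coordinates equally well, and the exponentially small contribution of the action $*$ decides among them. This is why Lemma 6, unlike Lemma 5, concerns exact maximizers.

*Proof of Lemma 6.* Let $\delta=|\bar f(\phi)|\le1$. Then $\mathbb E_\phi\xi_d^2\le\delta$, and $\mathbb E_\phi\xi_i^2\le\delta+(\mathbb E_\phi\xi_{i+1}^2)^{1/2}$ for $i<d$. Hence
$$\mathbb E_\phi\xi_i^2\le C\delta^{2^{i-d}}.\tag{13}$$
In particular, Assumption 4 holds.

Put $z_j=(\hat p_j-\frac12)/\kappa$. Let $E_N$ be the part of $\Omega_N$ on which
$$|z_j|<\epsilon\ \ (j\le d),\qquad |\hat p_\circ-\tfrac12|<\epsilon,\qquad z_{d+1}\in(\epsilon,2\epsilon),\qquad \hat p_*-\tfrac12\in(\epsilon,2\epsilon).$$
Its probability is bounded below. On $E_N$, define $\phi^0$ by
$$\mu_d=\sqrt{z_{d+1}},\qquad \mu_i=\sqrt{\mu_{i+1}-z_{i+1}}\ \ (2\le i<d),\qquad\mu_1=z_1,$$
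with $\Sigma_{11}=v:=\mu_2-z_2-z_1^2$ and all other covariance entries zero. For large $N$ this defines a point of $\Phi$, with $v\asymp\epsilon^{1/\Lambda}$ and $\bar f(\phi^0)=z$.

Under $\phi^0$, for each fixed $a>0$,
$$P(|\xi_1|\ge a)=\exp\big(-(a^2/2+o(1))/v\big).$$
Taking $a=5$ and applying Cauchy–Schwarz, the actions $1,\dots,d+1$ contribute at most $Ce^{-12/v}$ to $K_N(\phi^0)$. Taking $a=2$ and $a=1$ gives
$$e^{-3/v}\le\beta(\phi^0)\le\epsilon/2.$$

The term of $K_N$ for the action $*$ is a function of $\beta$, with derivative at most $-c\epsilon$ on $[0,\epsilon/2]$. So any $\phi$ with $\beta(\phi)\le\beta(\phi^0)/2$ has
$$K_N(\phi)-K_N(\phi^0)\ge c\epsilon e^{-3/v}-Ce^{-12/v}>0$$
for large $N$. Every maximizer therefore has $\beta(\hat\phi_N)\ge\frac12e^{-3/v}$.

By (4) and (5), $\operatorname{tr}\hat\Sigma\ge v/25$ for large $N$. By (4) and (13), $\hat\Sigma_{ii}=o(v)$ for $i\ge2$. Hence $\tau(\hat\phi_N)\ge\hat\Sigma_{11}\ge c\,\epsilon^{1/\Lambda}$. ∎
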